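\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Rr}{{\mathbb{R}}}
\newcommand{\Tt}{{\mathbb{T}}}
\newcommand{\Hh}{{\overline{H}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}

\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}

\begin{document}
\title[Exponential regularity estimates]{Exponential Regularity Estimates
in Stochastic Aubry-Mather Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the viscous cell problem with diffusion rate $0<\sigma\leq 1$ for
a smooth Tonelli Hamiltonian on the torus that satisfies a standard growth
condition. The difference quotients of the gradient of the solution are
known to be bounded in $L^2$ of the stochastic Mather measure, uniformly in
$\sigma$. We prove that their supremum is exponentially integrable, and that
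the measure is concentrated near a Lipschitz graph with Gaussian tails of
width $\sigma$, with constants independent of $\sigma$. Then we show that
both orders of integrability are optimal whenever the inviscid cell problem
has no $C^1$ solution. Finally we apply the method to the invariant density,
to optimal trajectories, to smooth degenerate diffusions and to the
vanishing viscosity limit.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Our aim is to find how much of Mather's Lipschitz graph theorem
\cite{Mather} survives in the presence of noise. In the stochastic Mather
problem, introduced by D. Gomes \cite{Gomes}, one minimizes
$\int L(x,v)d\mu$ over the probability measures on $\Tt^n\times\Rr^n$ with
$$
\int \Big(\frac{\sigma^2}{2}\Delta\phi+v\cdot D\phi\Big)d\mu=0
$$
for every smooth periodic $\phi$. The minimizer is carried by the graph
$v=-D_pH(Du,x)$, where $u$ solves
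\begin{equation}
\label{cell}
-\frac{\sigma^2}{2}\Delta u+H(Du,x)=\Hh,
\end{equation}
and its projection on $\Tt^n$ has a density $\theta$. The regularity theorem
of \cite[section 7]{Gomes} states that
\begin{equation}
\label{old}
\int |Du(x+y)-Du(x)|^2\theta dx\leq C|y|^2,
\end{equation}
with $C$ independent of $\sigma$. It is also observed there that the
$L^\infty$ estimate, which holds for $\sigma=0$, cannot in general be
uniform for $\sigma>0$.

We determine the exact order of integrability between these two. Let $H$ be
a smooth Tonelli Hamiltonian with $|D_xH|\leq C(1+|H|)$, and let
$0<\sigma\leq1$. We prove that
\begin{equation}
\label{new1}
\int \exp\Big(c\,\sup_{y\neq0}\frac{|Du(x+y)-Du(x)|}{|y|}\Big)\theta dx
\leq C,
\end{equation}
and that there is a periodic function $U$, depending on $\sigma$, with
$|D^2U|\leq C$ and
\begin{equation}
\label{new2}
\int \exp\Big(c\,\frac{|v+D_pH(DU,x)|^2}{\sigma^2}\Big)d\mu\leq C.
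\end{equation}
The positive constants $c$ and $C$ do not depend on $\sigma$. If the inviscid
cell problem has no $C^1$ solution, as happens for the pendulum, then the
exponential in (\ref{new1}) and the Gaussian in (\ref{new2}) are optimal up
to the value of $c$.

The paper is organized in the following way. Section \ref{scell} contains
a priori bounds, and in section \ref{senv} we construct $U$ as a semiconvex
envelope of $u$. The main result, theorem \ref{main}, is proved in section
\ref{sreg}. It implies (\ref{new1}) and (\ref{new2}) and covers derivatives
of every order. Optimality is the subject of section \ref{sopt}. We then
turn to applications: bounds for $\theta$ (section \ref{sden}), optimal
trajectories with arbitrary initial point (section \ref{sasy}), degenerate
diffusions (section \ref{sdeg}) and the rate at which $Du$ approaches the
gradients of inviscid solutions in $L^2(\theta)$ (section \ref{scon}). We do
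not treat the other estimate in the regularity theorem of \cite{Gomes},
which concerns the dependence on the cohomology class.

For $\sigma=0$ the $L^2$ and $L^\infty$ estimates were obtained by PDE
methods by L. C. Evans and D. Gomes \cite{EG}. Stochastic Mather measures
were studied further in \cite{An} and \cite{IS}. Weighted $L^2$ bounds for
$D^2u$ are a basic tool in the nonlinear adjoint method \cite{Evans},
\cite{CGM}, and S. Tu and J. Zhang \cite{TZ} use (\ref{old}), in the form
$\int|D^2u|^2\theta dx\leq C$, to show that $\Hh$ is Lipschitz in $\sigma^2$.
For general Tonelli Hamiltonians we know of no earlier uniform estimate with
an exponent larger than $2$. The closest results concern the heat equation,
which corresponds to $H=|p|^2/2$ by the logarithmic transform. R. Hamilton
\cite{Ham} and Q. Han and Q. S. Zhang \cite{HZ} give pointwise bounds for the
derivatives of a positive solution in terms of its logarithm. H. Chen, H. Lee
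and J. Lu \cite{CLL} show that the logarithmic Hessian of a Gaussian
convolution has exponential tails. These arguments use the linearity of the
heat equation, and (\ref{cell}) cannot be linearized for general $H$.

The idea of regularizing a solution into a $C^{1,1}$ subsolution is due to
P. Bernard \cite{Ber}; see also \cite{BZ} for strict subsolutions. Convex
envelopes are used to produce $C^{1,1}$ functions by A. Fathi and
M. Zavidovique \cite{FZ}, and the technique of averaging an equation over
the contact points of an envelope comes from O. Alvarez, J.-M. Lasry and
P.-L. Lions \cite{ALL}. Our main observation is quantitative: passing from
$u$ to the envelope $U$ lowers the upper bound on the Hamiltonian by a
multiple of the gap $u-U$. As a result $\exp(c(u-U)/\sigma^2)$ is a Lyapunov
function for the optimal diffusion. We then show that the gap controls every
derivative of $u$.

\section{The cell problem}
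\label{scell}

In this section we state our hypotheses and collect some a priori bounds.
These bounds are classical in nature, and we include the proofs in order to
have them in the form needed later.

The Lagrangian $L$ is smooth on $\Tt^n\times\Rr^n$, superlinear in $v$, and
$D^2_{vv}L>0$. Then
$$
H(p,x)=\sup_v\,\big(-p\cdot v-L(x,v)\big)
$$
has the same properties in $p$. Throughout the paper we also assume that
\begin{equation}
\label{growth}
|D_xH|\leq C(1+|H|).
\end{equation}
This condition serves only to obtain solutions with a uniform gradient
bound. Functions on $\Tt^n$ are identified with periodic functions on
$\Rr^n$. The letters $c,C$ denote positive constants that depend only on $n$
and $H$, unless otherwise indicated. Since $H(P+\cdot,x)$ satisfies the same
hypotheses, the results apply in every cohomology class $P$.

With section \ref{sdeg} in mind we first allow a variable diffusion matrix.

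\begin{pro}
\label{apriori}
Let $S$ be a smooth matrix valued function on $\Tt^n$ with $n$ rows, and let
$a=\frac12SS^T$. If $u$ is a smooth periodic solution of
\begin{equation}
\label{cella}
-\tr(aD^2u)+H(Du,x)=h,
\end{equation}
then
$$
|h|\leq\max_x|H(0,x)|,\qquad |Du|\leq R,\qquad D^2u\leq\Lambda I,
$$
where $R,\Lambda>0$ depend only on $n$, $H$ and an upper bound for
$\|S\|_{C^2}$. If $a>0$, such a pair $(u,h)$ exists.
\end{pro}

\begin{proof}
The bound on $h$ follows by evaluating (\ref{cella}) at the extrema of $u$.
Let $S_k$ be the columns of $S$, and set
$$
\mathcal L=\tr(aD^2)-D_pH(Du,x)\cdot D,\qquad Q^2=\sum_k|D^2u\,S_k|^2.
$$
Differentiation in a direction $e$ gives
$\mathcal Lu_e=D_xH\cdot e-\sum_kD^2u[\partial_eS_k,S_k]$. Hence
\begin{equation}
\label{bern}
\mathcal L|Du|^2\geq\tfrac12Q^2-C|Du|^2-2|D_xH||Du|.
\end{equation}
Moreover $|H-h|\leq CQ$ by (\ref{cella}). At a maximum of $|Du|$ we thus have
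$H^2\leq C(1+|Du|^2+|H||Du|)$, so $|H|\leq C(1+|Du|)$. Superlinearity gives
$|Du|\leq R$, and (\ref{bern}) becomes $\mathcal L|Du|^2\geq\frac12Q^2-C$.

Let $w_0$ be the maximum of $u_{ee}(x)+|Du(x)|^2$ over $x$ and $|e|=1$,
attained at $(x_0,e)$. Then $D^2u(x_0)e=\lambda e$ with
$\lambda=w_0-|Du(x_0)|^2$. It suffices to bound $\lambda$, and we may assume
$\lambda>0$. The function
$$
\Psi(x,\xi)=D^2u(x)[\xi,\xi]+(|Du(x)|^2-w_0)|\xi|^2
$$
has a maximum over $\Tt^n\times\Rr^n$ at $(x_0,e)$. Put
$\zeta_k=\partial_eS_k(x_0)$ and
$$
T=\sum_k\big(2D^3u[S_k,\zeta_k,e]+D^2u[\zeta_k,\zeta_k]\big).
$$
Adding the second derivatives of $\Psi/2$ in the directions $(S_k,\zeta_k)$,
and using $D_x\Psi=0$, we get at $x_0$
$$
0\geq\mathcal Lu_{ee}+T+\mathcal L|Du|^2-CQ-C\lambda.
$$
On the other hand, differentiating (\ref{cella}) twice,
$$
\mathcal Lu_{ee}+T=D^2H[(\lambda e,e),(\lambda e,e)]
-\sum_kD^2u[\partial_{ee}S_k,S_k]\geq c\lambda^2-C-CQ.
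$$
Therefore $c\lambda^2+\frac12Q^2\leq C(1+\lambda+Q)$, and $\lambda\leq C$.

If $a>0$, existence follows from the method of continuity applied to
$tH+(1-t)|p|^2/2$, starting from $(u,h)=(0,0)$. Indeed, the bounds above are
uniform in $t$, and the linearization in $(u,h)$ is invertible, for $u$ of
mean zero, by the Fredholm alternative and the strong maximum principle.
\end{proof}

We fix $\kappa>0$ such that $D^2_{pp}H\geq\kappa I$ for $|p|\leq R$.

Except in section \ref{sdeg}, we take $0<\sigma\leq1$ and $S=\sigma I$, so
that $R$, $\Lambda$ and $\kappa$ are independent of $\sigma$. For the solution
$u$ of (\ref{cell}) we write
$$
b=-D_pH(Du,x),\qquad A=\frac{\sigma^2}{2}\Delta+b\cdot D.
$$
By \cite[section 6]{Gomes}, the stochastic Mather measure $\mu$ is the image
of $\theta dx$ under $x\mapsto(x,b(x))$, where $\theta$ is the probability
density that solves
\begin{equation}
\label{FP}
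\frac{\sigma^2}{2}\Delta\theta-\dv(\theta b)=0.
\end{equation}
This density is smooth and positive, and $\int A\phi\,\theta dx=0$ for all
$\phi\in C^{1,1}(\Tt^n)$.

\begin{pro}
\label{crude}
We have $|D^ku|\leq C_k\sigma^{2-2k}$ for $k\geq1$, and
$\theta\geq e^{-C/\sigma^2}$.
\end{pro}

\begin{proof}
The function $\tilde u(z)=\sigma^{-2}u(x_0+\sigma^2z)$ satisfies
$|D\tilde u|\leq R$ and
$\frac12\Delta\tilde u=H(D\tilde u,x_0+\sigma^2z)-\Hh$. Interior elliptic
estimates \cite{GT} give $|D^k\tilde u|\leq C_k$. In the same variables
(\ref{FP}) has diffusion coefficient $\frac12$ and bounded drift. Hence
Harnack's inequality holds for $\theta$ on balls of radius $\sigma^2$, with
a uniform constant. Any point is joined to a maximum point of $\theta$ by at
most $C/\sigma^2$ such balls, and $\max\theta\geq1$.
\end{proof}

\section{Semiconvex envelopes}
\label{senv}

In this section we replace a semiconcave subsolution by a $C^{1,1}$ function
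that lies below it, and we estimate the gain in the Hamiltonian.

Here $u$ is any periodic $R$-Lipschitz function such that
$u-\frac\Lambda2|x|^2$ is concave and
\begin{equation}
\label{sub}
H(Du,x)\leq h_1
\end{equation}
at each point of differentiability. The solution of (\ref{cell}) has these
properties with $h_1=\Hh+n\Lambda\sigma^2/2$. For $K>0$ define
\begin{equation}
\label{env}
U_K(x)=\min\sum_{i=0}^n\lambda_i\Big(u(x_i)+\frac K2|x_i-x|^2\Big),
\qquad G_K=u-U_K,
\end{equation}
where the minimum is over $x_i\in\Rr^n$ and $\lambda_i\geq0$ with
$\sum\lambda_i=1$ and $\sum\lambda_ix_i=x$. By Carath\'eodory's theorem,
$U_K+\frac K2|x|^2$ is the convex envelope of $u+\frac K2|x|^2$. The minimum
is attained because the latter function is continuous and superlinear.
Both $U_K$ and $G_K$ are periodic, and $G_K\geq0$. For each $K$ and $x$ we
choose a minimizer, discard the points with $\lambda_i=0$, and put
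$$
V_K(x)=\sum_i\lambda_i|x_i-x|^2.
$$

\begin{lem}
\label{lenv}
There is $K_0\geq\max\{1,\Lambda,4/\kappa\}$, depending only on $H$, $R$ and
$\Lambda$, such that the following statements hold for $K\geq K_0$.
\begin{enumerate}
\item[(a)] $U_K\in C^{1,1}$, $-KI\leq D^2U_K\leq\Lambda I$ and $|DU_K|\leq R$.
\item[(b)] $|DG_K|^2\leq4KG_K$ wherever $u$ is differentiable, and
$\sqrt{KG_K}$ is $K$-Lipschitz.
\item[(c)] $KG_K\leq K^2V_K\leq4R^2$.
\item[(d)] $H(DU_K,x)\leq h_1-\frac\kappa4K^2V_K\leq h_1-\frac\kappa4KG_K$.
\item[(e)] $G_K$ is Lipschitz in $K$, uniformly in $x$, and
$\partial_KG_K=-V_K/2$ whenever this derivative exists.
\end{enumerate}
\end{lem}

\begin{proof}
We omit the index $K$. By construction $D^2U\geq-KI$. Translating all the
points $x_i$ by $\pm y$ in (\ref{env}) gives
$U(x+y)+U(x-y)-2U(x)\leq\Lambda|y|^2$. Thus $U$ is $C^{1,1}$, with the stated
bounds on $D^2U$.

Fix $x$, let $f=u+\frac K2|\cdot|^2$, and let $\ell$ be the affine function
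tangent at $x$ to the convex envelope of $f$. Then $f-\ell\geq0$ and
$\sum\lambda_i(f-\ell)(x_i)=0$, so $f-\ell$ vanishes at each $x_i$. Since
$D^2f\leq2KI$, the function $f-\ell$ is differentiable at $x_i$, with zero
gradient, and
$$
G(x)=(f-\ell)(x)\leq K|x-x_i|^2.
$$
The vanishing of the gradient means that
\begin{equation}
\label{contact}
Du(x_i)=DU(x)-K(x_i-x).
\end{equation}
Hence $DU(x)=\sum\lambda_iDu(x_i)$, so $|DU|\leq R$ and $K|x_i-x|\leq2R$.
This proves (a) and (c).

Since $D^2G\leq2KI$ we have $0\leq G(x)+DG(x)\cdot y+K|y|^2$ for all $y$.
The choice $y=-DG(x)/(2K)$ gives (b).

If $|p|\leq R$ and $K_0$ is large, the second derivative of $H$ in a direction
$(-Ky,y)$ is at least
$$
(\kappa K^2-CK-C)|y|^2\geq\frac\kappa2K^2|y|^2.
$$
By (\ref{sub}), (\ref{contact}) and Taylor's formula at $(DU(x),x)$,
$$
h_1\geq H(DU(x),x)+(D_xH-KD_pH)\cdot(x_i-x)+\frac\kappa4K^2|x_i-x|^2.
$$
The linear terms cancel when we average with the weights $\lambda_i$, and
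(d) follows.

Finally, $U_K$ is nondecreasing in $K$, and (\ref{env}) gives
$U_{K'}\leq U_K+\frac12(K'-K)V_K$ for all $K'>0$. Together with (c) this
proves (e).
\end{proof}

\section{Regularity estimates}
\label{sreg}

In this section we prove the main theorem. First we show that the gap $G_K$
yields a Lyapunov function. Then we bound the derivatives of $u$ at a point
by the gap at that point. From now on $u$ solves (\ref{cell}), and for
$K\geq K_0$ we write
$$
F_K=\exp\Big(\frac{\kappa G_K}{\sigma^2}\Big),\qquad
\rho_K=\Big(K+\frac{KG_K}{\sigma^2}\Big)^{1/2}.
$$
The uniform convexity of $H$ gives
\begin{equation}
\label{conv}
b\cdot DG_K\leq H(DU_K,x)-H(Du,x)-\frac\kappa2|DG_K|^2.
\end{equation}

\begin{pro}
\label{lyap}
Let either $K(t)\equiv K_0$ or $K(t)=\max\{K_0,4/(\kappa t)\}$, and let
$F(t,x)=F_{K(t)}(x)$. Then, almost everywhere in $(0,\infty)\times\Tt^n$,
$$
(\partial_t+A)F\leq\kappa K(C_0-F),\qquad C_0=\tfrac18e^{8n+7}.
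$$
\end{pro}

\begin{proof}
Write $G$, $U$ and $V$ for the functions with index $K(t)$. By (\ref{cell}),
(\ref{conv}) and parts (a) and (d) of lemma \ref{lenv},
\begin{align*}
AG&=H(Du,x)-\Hh-\frac{\sigma^2}{2}\Delta U+b\cdot DG\\
&\leq nK\sigma^2-\frac\kappa4K^2V-\frac\kappa2|DG|^2.
\end{align*}
In both cases $-K'\leq\kappa K^2/4$, so $\partial_tG\leq\kappa K^2V/8$ by
part (e). Let $g=\kappa G/\sigma^2$. Using $G\leq KV$ we obtain
$$
(\partial_t+A)F=\frac{\kappa F}{\sigma^2}
\Big(\partial_tG+AG+\frac\kappa2|DG|^2\Big)
\leq\kappa Ke^g\Big(n-\frac g8\Big).
$$
It remains to note that the maximum of $e^g(n+1-g/8)$ is $C_0$.
\end{proof}

Define the maximal difference quotient
$$
M(x)=\sup_{y\neq0}\frac{|Du(x+y)-Du(x)|}{|y|}.
$$

\begin{pro}
\label{local}
For $K\geq K_0$, $k\geq2$ and all $x,y$,
\begin{gather}
\label{loc1}
|Du(x+y)-Du(x)|\leq3K|y|+4\sigma\rho_K(x),\\
\label{loc2}
|D^ku(x)|\leq C_k\sigma^{2-k}\rho_K(x)^k,\\
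\label{loc3}
M(x)\leq C\rho_K(x)^2.
\end{gather}
The constants do not depend on $K$ or $\sigma$.
\end{pro}

\begin{proof}
We omit the index $K$ from $U$ and $G$. Inequality (\ref{loc1}) follows from
$Du=DU+DG$ and parts (a) and (b) of lemma \ref{lenv}.

To prove (\ref{loc2}) at a point $x_0$, set
$$
N=\rho_K(x_0),\qquad r=\sigma/N.
$$
Then $1\leq K\leq N^2$ and $r\leq Kr\leq\sigma N$. If $\sigma N\geq1$ the
claim follows from proposition \ref{crude}, so assume $\sigma N<1$. We will
rescale the equation in a ball of radius $r$ that moves with the averaged
drift during a time $N^{-2}$.

Let $\eta_r$ be a standard mollifier supported in $B_r$, and write
$\bar\phi=\eta_r*\phi$. Define $\xi(t)$, $p(t)$ and $\omega(t)>0$ by
$\xi(0)=x_0$ and
$$
\xi'=-D_pH(p,\xi),\qquad p=D\bar u(\xi),\qquad
\omega^2=\sigma^2N^2+K\bar G(\xi).
$$

\emph{Step 1. We have $\omega(t)\leq C\sigma N$ for $0\leq t\leq N^{-2}$.}
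Since $\sqrt{KG}$ is $K$-Lipschitz, $\omega(0)\leq3\sigma N$, and on the ball
$B_r(\xi(t))$ we have
$$
\sqrt{KG}\leq\sqrt{K\bar G(\xi)}+2Kr\leq3\omega.
$$
By parts (a) and (b) of lemma \ref{lenv}, on this ball
\begin{equation}
\label{osc}
|DG|+|Du-p|+|b-\xi'|\leq C\omega.
\end{equation}
Consequently
\begin{equation}
\label{moll}
|D^2\bar u(\xi)|\leq C\omega/r,\qquad|D^3\bar u(\xi)|\leq C\omega/r^2.
\end{equation}
From (\ref{conv}), (\ref{cell}) and lemma \ref{lenv}(d) we get
$b\cdot DG\leq C\sigma^2-\frac{\sigma^2}{2}\Delta u$. Therefore
\begin{align*}
\frac{d}{dt}\bar G(\xi)
&=\int\eta_r(\xi-y)\big(b\cdot DG+(\xi'-b)\cdot DG\big)(y)dy\\
&\leq C\sigma^2-\frac{\sigma^2}{2}\Delta\bar u(\xi)+C\omega^2\leq C\omega^2,
\end{align*}
because $\sigma\leq\sigma^2/r=\sigma N\leq\omega$. Thus
$(\omega^2)'\leq CK\omega^2$. Since $K\leq N^2$, Gronwall's inequality
gives the claim.

\emph{Step 2. On the same interval, $|p'-D_xH(p,\xi)|\leq C\sigma N^3$.}
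For $y\in B_r(\xi)$, step 1 and (\ref{osc}) give
\begin{align*}
\Hh+\frac{\sigma^2}{2}\Delta u(y)=H(p,\xi)&+D_pH(p,\xi)\cdot(Du(y)-p)\\
&+D_xH(p,\xi)\cdot(y-\xi)+O(\sigma^2N^2).
\end{align*}
Multiply by $D\eta_r(\xi-y)$ and integrate in $y$:
$$
\frac{\sigma^2}{2}D\Delta\bar u(\xi)
=D^2\bar u(\xi)D_pH(p,\xi)+D_xH(p,\xi)+O(\sigma N^3).
$$
The left-hand side is $O(\sigma N^3)$ by (\ref{moll}), and the first term on
the right is $-p'$.

\emph{Step 3. Rescaling.} For $0\leq s\leq1$ and $|z|<1$ let
$$
w(s,z)=\frac{Du(\xi(t)+rz)-p(t)}{\sigma N},\qquad t=\frac{s}{N^2}.
$$
Differentiating (\ref{cell}) gives $A(Du)=D_xH(Du,x)$. In the new variables
this reads
\begin{equation}
\label{resc}
\partial_sw+\tfrac12\Delta_zw+\beta\cdot D_zw=\varphi,
\end{equation}
with
\begin{align*}
\beta&=\frac{D_pH(p,\xi)-D_pH(p+\sigma Nw,\xi+rz)}{\sigma N},\\
\varphi&=\frac{D_xH(p+\sigma Nw,\xi+rz)-p'}{\sigma N^3}.
\end{align*}
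By steps 1 and 2, $|w|+|\beta|+|\varphi|\leq C$. After reversing time, the
interior $W^{2,1}_q$ estimate for parabolic equations
\cite[chapter VII]{Lieb}, with $q>n+2$, bounds $D_zw$ on
$[0,\tau]\times B_\tau$ for each $\tau<1$.

Suppose that the $z$-derivatives of $w$ up to order $j$ are bounded on such a
cylinder. Then so are those of $\beta$ and $\varphi$, since
$r\leq\sigma N\leq1$ and $p'$ does not depend on $z$. We may thus
differentiate (\ref{resc}) $j$ times in $z$ and bound $D_z^{j+1}w$ on a
smaller cylinder. By induction $|D_z^{k-1}w(0,0)|\leq C_k$, that is,
$$
|D^ku(x_0)|\leq C_k\sigma Nr^{1-k}=C_k\sigma^{2-k}N^k.
$$

It remains to prove (\ref{loc3}) at $x_0$, with no restriction on $\sigma N$.
If $|y|\geq r$, the right-hand side of (\ref{loc1}) is at most $7N^2|y|$.
The function $\sigma\rho_K$ is $K$-Lipschitz, so $\rho_K\leq2N$ on $B_r(x_0)$.
Hence the case $|y|<r$ follows from (\ref{loc2}) with $k=2$.
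\end{proof}

\begin{teo}
\label{main}
Suppose $u$ solves (\ref{cell}) with $0<\sigma\leq1$. Let $U=U_{K_0}$ and
$\rho=\rho_{K_0}$. Then $|D^2U|\leq C$, $1\leq\rho\leq C/\sigma$ and
\begin{equation}
\label{gauss}
\int e^{c\rho^2}\theta dx\leq C.
\end{equation}
Furthermore, for all $x,y\in\Rr^n$ and $k\geq2$,
\begin{gather*}
|Du(x)-DU(x)|\leq2\sigma\rho(x),\\
|Du(x+y)-Du(x)|\leq C\min\big\{\rho(x)^2|y|,\ |y|+\sigma\rho(x)\big\},\\
|D^ku(x)|\leq C_k\sigma^{2-k}\rho(x)^k.
\end{gather*}
All constants are independent of $\sigma$.
\end{teo}

\begin{proof}
Take $K\equiv K_0$ in proposition \ref{lyap} and integrate against $\theta$.
This gives $\int F_{K_0}\theta dx\leq C_0$, which is (\ref{gauss}) because
$\exp(\kappa\rho^2/K_0)=e^\kappa F_{K_0}$. The pointwise statements are
contained in lemma \ref{lenv} and proposition \ref{local}.
\end{proof}

\begin{cor}
\label{moments}
The estimates (\ref{new1}) and (\ref{new2}) hold. Moreover, for $q\geq1$ and
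$k\geq2$,
\begin{gather}
\notag
\|Du(\cdot+y)-Du\|_{L^q(\theta)}\leq C\min\{q|y|,\ |y|+\sigma\sqrt q\},\\
\label{mom1}
\|D^ku\|_{L^q(\theta)}\leq C_k\sigma^{2-k}q^{k/2},\\
\label{mom2}
\|b+D_pH(DU,x)\|_{L^q(\theta)}\leq C\sigma\sqrt q.
\end{gather}
\end{cor}

\begin{proof}
We have $M\leq C\rho^2$ and $|b+D_pH(DU,x)|\leq C\sigma\rho$, and
(\ref{gauss}) implies $\|\rho\|_{L^q(\theta)}\leq C\sqrt q$ for all $q\geq1$.
\end{proof}

The case $q=2$ of the first inequality gives (\ref{old}).

\section{Optimality and examples}
\label{sopt}

In this section we show that the orders of integrability just obtained are
the best possible for every Hamiltonian whose inviscid cell problem has no
classical solution.

\begin{teo}
\label{sharp}
Suppose that there is no $w\in C^1(\Tt^n)$ for which $H(Dw,x)$ is constant.
\begin{enumerate}
\item[(a)] If $\Phi\geq0$ is nondecreasing and $\int\Phi(|D^2u|)\theta dx$ is
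bounded for $0<\sigma\leq1$, then $\Phi(t)=O(e^{Ct})$ as $t\to\infty$.
\item[(b)] For all small $\sigma$, and $q=\sigma^{-2}$,
$$
\|D^ku\|_{L^q(\theta)}\geq c_k\sigma^{2-k}q^{k/2},\qquad
\|b-B\|_{L^q(\theta)}\geq c\sigma\sqrt q,
$$
for each $k\geq2$ and each periodic vector field $B$ with Lipschitz constant
at most $1/\sigma$.
\end{enumerate}
Thus the growth in $q$ in (\ref{mom1}) and (\ref{mom2}) cannot be reduced
uniformly in $\sigma$.
\end{teo}

\begin{proof}
We claim that
\begin{equation}
\label{shock}
\liminf_{\sigma\to0}\sigma^2\|D^2u\|_\infty>0.
\end{equation}
Otherwise, along a sequence $\sigma\to0$, the normalized solutions $u_\sigma$
converge uniformly to a semiconcave function $w$, and $H(Du_\sigma,x)$
converges uniformly to a constant $h$. Let $p$ belong to the superdifferential
$D^+w(x)$. The function $y\mapsto w(y)-p\cdot y-\Lambda|y-x|^2$ has a strict
maximum at $x$, so there are points $x_\sigma\to x$ with
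$Du_\sigma(x_\sigma)\to p$. Hence $H(\cdot,x)=h$ on the nonempty convex set
$D^+w(x)$. By strict convexity this set is a single point. A semiconcave
function with this property at every $x$ is $C^1$ \cite[section 3.3]{CS},
which contradicts the hypothesis.

By (\ref{shock}) and the interpolation inequality
$$
\|D^2u\|_\infty^{k-1}\leq C_k\|Du\|_\infty^{k-2}\|D^ku\|_\infty,
$$
we have $\|D^ku\|_\infty\geq c_k\sigma^{2-2k}$ for small $\sigma$. Proposition
\ref{crude} bounds $D^{k+1}u$ by $C_k\sigma^{-2k}$. So, after decreasing
$c_k$, we have $|D^ku|\geq c_k\sigma^{2-2k}$ on a ball of radius $c_k\sigma^2$.
By the same proposition this ball has $\theta$-measure at least
$e^{-C_k/\sigma^2}$. This proves the first inequality in (b). It also gives
$$
\int\Phi(|D^2u|)\theta dx\geq\Phi(c/\sigma^2)e^{-C/\sigma^2}
$$
for every small $\sigma$, which proves (a).

Finally, (\ref{shock}) and $|D^3u|\leq C\sigma^{-4}$ provide two points with
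$|x_1-x_2|\leq\sigma^2$ and $|Du(x_1)-Du(x_2)|\geq c$. Then
$$
|b(x_1)-b(x_2)|\geq\kappa c-C\sigma^2,\qquad|B(x_1)-B(x_2)|\leq\sigma.
$$
For small $\sigma$, $|b-B|$ is therefore bounded below by a positive constant
at one of these points. As $b-B$ is $C\sigma^{-2}$-Lipschitz, the same is true
on a ball of radius $c\sigma^2$, and we conclude as before.
\end{proof}

For example, let $H=\frac12|p|^2+W(x)$, where $W$ attains its maximum at only
one point of $\Tt^n$. If $H(Dw,x)=h$ with $w\in C^1$, then $W\leq h$, with
equality at the maximum and at the minimum of $w$. These points must
coincide, so $w$ is constant and so is $W$, a contradiction. Hence theorem
\ref{sharp} applies.

\section{Estimates for the density}
\label{sden}

It was shown in \cite{Gomes} that $\theta\in W^{1,2}$ for each fixed
$\sigma>0$. In this section we give bounds with explicit dependence on
$\sigma$. The powers of $\sigma$ are those of a Gaussian density of width
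$\sigma$.

\begin{teo}
\label{density}
For $0<\sigma\leq1$,
$$
\theta\leq C\sigma^{-n}e^{-c\rho^2},\qquad
\int e^{c\sigma|D\log\theta|}\theta dx\leq C.
$$
In particular, at every point,
$$
M(x)\leq C\log\frac{C}{\sigma^n\theta(x)}.
$$
\end{teo}

\begin{proof}
Let $F=F_{K_0}$, $\psi=\theta F$ and $B=b+\kappa DG_{K_0}$. Since
$\psi B=\theta Fb+\sigma^2\theta DF$, equation (\ref{FP}) and proposition
\ref{lyap} give
$$
\frac{\sigma^2}{2}\Delta\psi-\dv(\psi B)=-\theta AF\geq-C\psi.
$$
Moreover
$$
\dv B=-\tr\big((D^2_{pp}H-\kappa I)D^2u\big)-\tr D^2_{px}H-\kappa\Delta U
\geq-C,
$$
because $D^2_{pp}H\geq\kappa I$ and $D^2u\leq\Lambda I$. We now use Moser's
iteration. Multiplying by $\psi^{j-1}$, with $j\geq2$, and integrating by
parts we obtain
$$
\sigma^2\int|D\psi^{j/2}|^2dx\leq Cj\int\psi^jdx.
$$
Nash's inequality
$\|\phi\|_2^{2+4/n}\leq C(\|D\phi\|_2^2+\|\phi\|_2^2)\|\phi\|_1^{4/n}$,
applied to $\phi=\psi^{j/2}$, yields
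$$
\|\psi\|_{L^j(dx)}\leq(Cj/\sigma^2)^{n/(2j)}\|\psi\|_{L^{j/2}(dx)}.
$$
Taking $j=2,4,8,\dots$ we find
$\|\psi\|_\infty\leq C\sigma^{-n}\int\psi dx\leq C\sigma^{-n}$. This is the
first estimate, and the bound on $M$ follows from (\ref{loc3}).

For the second estimate let $\epsilon=\sigma^2/2$, $f=\log\theta$,
$z=\epsilon|Df|^2$ and
$$
\hat A=\epsilon\Delta+(2\epsilon Df-b)\cdot D.
$$
Then $\int\hat A\phi\,\theta dx=-\int A\phi\,\theta dx=0$ for smooth $\phi$.
Dividing (\ref{FP}) by $\theta$ and differentiating, we get
$\hat Af_{x_i}=b_{x_i}\cdot Df+(\dv b)_{x_i}$. Theorem \ref{main} gives
$|Db|\leq C\rho^2$ and $\sigma|D^2b|\leq C\rho^3$. Hence
$$
\hat Az\geq2\epsilon^2|D^2f|^2-C(\rho^2z+\rho^3z^{1/2}).
$$
For an integer $j\geq2$, the identity $\int\hat A(z^j)\theta dx=0$ shows that
$$
J:=\int\big(2\epsilon^2z^{j-1}|D^2f|^2+(j-1)\epsilon z^{j-2}|Dz|^2\big)
\theta dx
$$
is at most $C\int(\rho^2z^j+\rho^3z^{j-1/2})\theta dx$. Let
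$Z=\|z\|_{L^{j+1}(\theta)}$. Integration by parts and the Cauchy-Schwarz
inequality give
$$
Z^{j+1}=-\epsilon\int\big(z^j\Delta f+jz^{j-1}Dz\cdot Df\big)\theta dx
\leq C\big(jJZ^{j+1}\big)^{1/2}.
$$
Since $\|\rho^2\|_{L^{j+1}(\theta)}\leq Cj$, H\"older's inequality leads to
$$
Z^{j+1}\leq CjJ\leq C\big(j^2Z^j+j^{5/2}Z^{j-1/2}\big).
$$
Thus $Z\leq Cj^2$, that is, $\|\sigma Df\|_{L^q(\theta)}\leq Cq$ for all
$q\geq1$. Summing the exponential series completes the proof.
\end{proof}

We do not know whether the order of integrability of $\sigma D\log\theta$
obtained here is optimal.

\section{Asymptotics along optimal trajectories}
\label{sasy}

In this section we drop the requirement of stationarity. Let $x(t)$ solve
$$
dx=b(x)dt+\sigma dw,
$$
where $w$ is a Brownian motion, with an arbitrary initial point. The next
theorem shows that the estimates take effect in a time independent of
$\sigma$, and that they deteriorate only logarithmically over long intervals.

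\begin{teo}
For $0<\sigma\leq1$, every initial point and every $t>0$,
$$
E\exp\big(c\min\{t,1\}M(x(t))\big)\leq C.
$$
Furthermore, for $T\geq1$ and $\lambda>0$,
$$
\operatorname{Prob}\Big(\sup_{1\leq t\leq T}\rho(x(t))^2>\lambda\Big)
\leq CTe^{-c\lambda}.
$$
In particular $E\sup_{1\leq t\leq T}M(x(t))\leq C(1+\log T)$.
\end{teo}

\begin{proof}
Let $K(t)=\max\{K_0,4/(\kappa t)\}$ and $m(t)=EF_{K(t)}(x(t))$. For small $t$
the function $u+\frac12K(t)|x|^2$ is convex, so $G_{K(t)}=0$ and $m(t)=1$.
For $t>0$ the law of $x(t)$ on $\Tt^n$ has a smooth density that solves the
Fokker-Planck equation. Hence $m$ is locally Lipschitz, and proposition
\ref{lyap} gives $m'\leq\kappa K(C_0-m)$ almost everywhere. Therefore
$m\leq C_0$. The first claim now follows from (\ref{loc3}), since
$K(t)\leq K_0/\min\{t,1\}$.

Let $F=F_{K_0}$. As $K(1)=K_0$, we have $EF(x(1))\leq C_0$. Also
$AF\leq C_1=\kappa K_0C_0$, so $EF(x(t))\leq F(x(0))+C_1t$ for every initial
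point. By the Markov property, $F(x(t))+C_1(T-t)$ is a nonnegative continuous
supermartingale on $[1,T]$. The maximal inequality gives the second claim,
and the third follows by integration in $\lambda$.
\end{proof}

\section{Degenerate diffusions}
\label{sdeg}

In this section we extend (\ref{new2}) to the controlled diffusion
$dx=vdt+S(x)dw$, where $S$ is smooth and periodic and may have any rank.
Let $a=\frac12SS^T$ and
$$
A^v\phi=\tr(aD^2\phi)+v\cdot D\phi.
$$
A probability measure $\mu$ on $\Tt^n\times\Rr^n$ is admissible if
$\int|v|d\mu<\infty$ and $\int A^v\phi\,d\mu=0$ for all smooth periodic $\phi$.
It is minimizing if it has the least action $\int Ld\mu$ among admissible
measures.

H. Mitake and H. V. Tran \cite{MT} raised the question of a Lipschitz graph
property for degenerate equations. We do not prove that minimizing measures
lie exactly on such a graph. We prove that they lie near one, with a Gaussian
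error of the size of the noise. In this section the constants also depend on
an upper bound for $\|S\|_{C^2}$, and $|S|^2=\tr SS^T$.

\begin{teo}
\label{deg}
There is $U\in C^{1,1}(\Tt^n)$, with $|DU|+|D^2U|\leq C$, such that
(\ref{new2}) holds for every minimizing measure $\mu$ and every $\sigma>0$
with $\sigma\geq\max|S|$.
\end{teo}

\begin{proof}
Let $\delta_j\downarrow0$, with $\delta_j\leq1$. The matrix $a+\delta_jI$ is
obtained by appending the columns of $\sqrt{2\delta_j}I$ to $S$. Let
$(u_j,h_j)$ be the corresponding solution of (\ref{cella}), with $u_j(0)=0$.
By proposition \ref{apriori}, lemma \ref{lenv} applies to $u_j$ with
$$
h_1=h_j+\Lambda\sigma^2/2+n\Lambda\delta_j.
$$
Let $U_j$ and $G_j$ be the envelope and the gap of $u_j$ for $K=K_0$. After
passing to a subsequence, $h_j\to h$, $U_j\to U$ in $C^1$ and $G_j\to G$
uniformly. These objects do not depend on $\mu$ or on $\sigma$.

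The invariant probability measure of
$\tr((a+\delta_jI)D^2)-D_pH(Du_j,x)\cdot D$, lifted to the graph of the drift,
has action $-h_j$. This follows by testing with $u_j$. The lifted measures are
supported in a fixed compact set, and their limit points are admissible.
Hence a minimizing measure $\mu$ satisfies $\int Ld\mu\leq-h$.

Write $\Gamma(p)=L(x,v)+p\cdot v+H(p,x)$. This quantity is nonnegative, and it
vanishes exactly when $v=-D_pH(p,x)$. Since $\Delta u_j\leq n\Lambda$,
$$
e_j:=A^vu_j+L+h_j+n\Lambda\delta_j\geq\Gamma(Du_j)\geq0,
$$
while $\int e_jd\mu\leq h_j-h+n\Lambda\delta_j\to0$. Along a further
subsequence $\Gamma(Du_j)\to0$ $\mu$-almost everywhere. As $|Du_j|\leq R$, it
follows that, $\mu$-almost everywhere,
$$
Du_j(x)\to p:=-D_vL(x,v),\qquad|p|\leq R,\qquad v=-D_pH(p,x).
$$
In particular $\mu$ has compact support. By the convexity of $H$ and lemma
\ref{lenv}(b), we also have, $\mu$-almost everywhere,
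\begin{equation}
\label{limit}
\Gamma(DU)\geq\frac\kappa2|p-DU|^2,\qquad|p-DU|^2\leq4K_0G.
\end{equation}

Let $\tilde U_j$ be the mollification of $U_j$ at scale $\delta_j$. Then
$D^2\tilde U_j\geq-K_0I$ and $\tilde U_j-U_j\to0$ in $C^1$. Since
$\tr a\leq\sigma^2/2$, lemma \ref{lenv}(d) gives
\begin{align*}
A^v\tilde U_j+L+h_j
&=\tr(aD^2\tilde U_j)+\Gamma(D\tilde U_j)-H(D\tilde U_j,x)+h_j\\
&\geq-K_0\sigma^2+\Gamma(D\tilde U_j)+\frac\kappa4K_0G_j-o(1),
\end{align*}
with an error that tends to zero uniformly. For $g_j=u_j-\tilde U_j$ this
means
$$
A^vg_j\leq e_j+K_0\sigma^2-\Gamma(D\tilde U_j)-\frac\kappa4K_0G_j+o(1).
$$
Testing $\mu$ with the smooth function $e^{\kappa g_j/\sigma^2}$ we find
$$
0\leq\int e^{\kappa g_j/\sigma^2}\Big(A^vg_j+\frac\kappa2|Dg_j|^2\Big)d\mu.
$$
Now let $j\to\infty$. We have $g_j\to G$ uniformly, $e_j\to0$ in $L^1(\mu)$,
and $Dg_j\to p-DU$ boundedly $\mu$-almost everywhere. With
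$g=\kappa G/\sigma^2$, the first inequality in (\ref{limit}) yields
$$
0\leq\int e^g(1-g/4)d\mu.
$$
Since $e^g(2-g/4)\leq e^7/4$, we conclude that $\int e^gd\mu\leq e^7/4$. The
second inequality in (\ref{limit}) gives $|v+D_pH(DU,x)|^2\leq CG$, and
(\ref{new2}) follows.
\end{proof}

If $S=0$, every $\sigma>0$ is allowed. Letting $\sigma\to0$ we see that all
minimizing measures are supported on the Lipschitz graph $v=-D_pH(DU,x)$.
Thus, for our class of Hamiltonians, theorem \ref{deg} contains Mather's graph
theorem.

\section{Convergence as $\sigma\to0$}
\label{scon}

We return to (\ref{cell}), and close by comparing $u$ with the solutions of
\begin{equation}
\label{inv}
H(Du_0,x)=\Hh_0.
\end{equation}
These need not be unique up to constants. Nevertheless, when measured with
$\theta$, all of them have nearly the same gradient as $u$.

\begin{teo}
For $0<\sigma\leq1$ and every periodic viscosity solution $u_0$ of
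(\ref{inv}),
$$
\int|Du-Du_0|^2\theta dx\leq C\sigma^2.
$$
\end{teo}

\begin{proof}
The viscosity solutions of (\ref{inv}) are Lipschitz and semiconcave, with
constants that depend only on $H$ \cite{CS}. After enlarging $R$ and $\Lambda$,
and adjusting $\kappa$ and $K_0$, we may apply lemma \ref{lenv} to $u_0$ with
$h_1=\Hh_0$. Let $U_0$ and $G_0$ be its envelope and its gap for $K=K_0$.

At a minimum of $u_0-u$ the supersolution property gives
$$
\Hh_0\leq H(Du,x)\leq\Hh+C\sigma^2,
$$
an inequality that is also contained in \cite{TZ}. Computing as in
proposition \ref{lyap},
\begin{align*}
A(u-U_0)&\leq H(DU_0,x)-\Hh+C\sigma^2-\frac\kappa2|Du-DU_0|^2\\
&\leq C\sigma^2-\frac\kappa4K_0G_0-\frac\kappa2|Du-DU_0|^2.
\end{align*}
Integrate against $\theta$ and use $|Du_0-DU_0|^2\leq4K_0G_0$, which holds
almost everywhere.
\end{proof}

The rate cannot be improved in general. For $n=1$ and
$H=\frac12(p^2-\sin^22\pi x)$, both choices $u_0'=\pm\sin2\pi x$ give
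solutions of (\ref{inv}). The two corresponding integrals add up to
$4\int Ld\mu=-4\Hh$. By the logarithmic transform, $-\Hh$ is the lowest
periodic eigenvalue of
$-\frac{\sigma^4}{2}\frac{d^2}{dx^2}+\frac12\sin^22\pi x$, which is at least
$c\sigma^2$ by the usual harmonic approximation.

\end{document}
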